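# Doubly Centered Clipped Scores for Locally Minimax Robust Regression and Sharp Selection among Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Summary:** Weighted Wilcoxon procedures resist outliers in the covariates and the response without assuming symmetric errors. We determine how much protection of this kind is possible. The errors have an unknown, possibly skewed density with finite Fisher information, the clean covariates have exponential tails, and an adversary replaces at most a known, polynomially small fraction ε of the rows. The best influence function is a clipped score that is centered conditionally on the covariates and conditionally on the error. Products of a leverage weight and a residual score, including all covariate-weighted Wilcoxon scores, can be worse by an arbitrarily large factor. For ε at least of order $n^{-1/2}$, we construct an estimator of one coefficient that attains the local minimax error bound over all estimators, with the exact constant. This holds for a fixed number of correlated covariates, and for sparse high-dimensional models under a conditional mean assumption. For $d\to\infty$ independent covariates with nearly equal laws, at most $s\le d/2$ of them active, we find the exact first-order signal threshold for selecting the true model, provided that $\log d\le n^{o(1)}$ and $\sqrt{\log d/n}\lesssim\varepsilon\le n^{-\eta}/s$. Both bounds are attained by convex programming, without knowledge of the error or covariate laws.

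**Key words:** Adaptive estimation; Asymmetric errors; Bounded influence; Exact recovery; Leverage points; Shrinking contamination; Wilcoxon method.

## 1. Introduction

Skewed responses and outlying covariates often occur in the same data set. For such data Wang and Li (2009) proposed the WW-SCAD, a penalized Wilcoxon fit with pair weights that depend on the covariates. They showed that under contamination of order $n^{-1/2}$ it still selects the true model and, for suitable weights, has bounded bias. Their results raise three questions. Which weights are best? Is weighting the right device? How large must a coefficient be before any method can select it reliably?

The theory of optimal bounded-influence regression (Hampel, 1974; Krasker and Welsch, 1982; Bickel, 1984; Rieder, 1994) starts from a specified ideal error law. Its solutions downweight a leverage point according to the size of its residual, which can make the slopes inconsistent under skewed errors (Carroll and Welsh, 1988). Weights that depend only on the covariates avoid this problem. Shen (1995) and Ruckdeschel, Hable and Rieder (2010) studied optimal influence functions with infinite-dimensional nuisance parameters. Their work is the closest to our Theorem 1, but it concerns optimality within a class of influence functions.

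For variable selection, Butucea et al. (2018) and Ndaoud and Tsybakov (2020) gave sharp recovery conditions for clean Gaussian data. For regression with outliers, error rates up to constant or logarithmic factors appear in Chen, Caramanis and Mannor (2013), Gao (2020), Pensia, Jog and Loh (2020) and Diakonikolas et al. (2026). The efficiency theory of modern rank regression (Wang et al., 2020; Tu et al., 2026) concerns uncontaminated samples. We know of no earlier result that gives exact constants, over all procedures, when rows are corrupted and the error law is unknown.

We show that one convex problem answers all three questions. Throughout, the errors are independent of the covariates and have finite Fisher information, but they need no moments or symmetry. The solution is a clipped, doubly centered score (Theorem 1). Under mild continuity conditions it is never a leverage weight times a residual score (Theorem 2).

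Now suppose that the clean covariates have exponential tails and that a known, polynomially small fraction of the rows is corrupted. The value of the same problem is then the local minimax error for one coefficient, in fixed dimension or under sparsity and a conditional mean assumption (Theorem 3). For sparse models with independent covariates it is also the threshold for exact selection (Theorem 4). The corrupted fraction must be at least of order $n^{-1/2}$ in Theorem 3 and $\sqrt{\log d/n}$ in Theorem 4.

Section 2 introduces the doubly centered score (DCS) method, which attains both bounds. Section 3 states the theorems, Section 4 evaluates the constants in examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Doubly Centered Score Method

The clean sample consists of $n$ independent copies of $(\mathbf x,y)$, where
$$y=\mathbf x'\boldsymbol\beta+e,\qquad \mathbf x\in\mathbb R^d,$$
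and $e$ is independent of $\mathbf x$. The intercept is absorbed in $e$. We observe a *corruption* $(\mathbf x_i^*,y_i^*)_{i\le n}$, meaning any data set that differs from the clean sample in at most $\varepsilon n$ rows. Here $\varepsilon n$ is a known integer, and the changes may depend on the whole sample.

To estimate $\beta_j$ we use a known block $\xi$ of $r$ covariates whose first entry is $x_j$, with $r$ fixed. When $d$ is fixed, $\xi$ contains all the covariates. When the covariates are independent, $\xi=x_j$.

### 2.1 *The criterion*

Let $\xi\sim M$ and $e\sim F$, let $f$ be the density of $F$, and put $\Lambda=-f'/f$ and $\mathbf c=(1,0,\ldots,0)'$. A function $\psi(\xi,e)$ is *doubly centered* if $E(\psi\mid\xi)=E(\psi\mid e)=0$. Define
$$\Psi=\{\psi:\ \psi\text{ is bounded and doubly centered},\ E\{\psi\,\xi\Lambda(e)\}=\mathbf c\}.$$
The two centering conditions remove the first-order effect of not knowing $M$ and $F$.

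Write $\|\psi\|$ for the $L^2(M\times F)$ norm and $\operatorname{osc}\psi=\operatorname{ess\,sup}\psi-\operatorname{ess\,inf}\psi$. An average of $\psi$ has standard deviation $\|\psi\|/\sqrt n$, and a corruption moves it by at most $\varepsilon\operatorname{osc}\psi$. For $\rho\ge0$ we therefore set
$$J_\rho(\psi)=\rho\|\psi\|+\operatorname{osc}\psi,\qquad L(\rho)=\inf_{\psi\in\Psi}J_\rho(\psi).\tag{1}$$

### 2.2 *Computation*

*Step 1.* Put $B=\log^2(nd)$, $h_i=1\{|\mathbf x_i^*|_\infty\le B\}$ and $\lambda=B^2\varepsilon$. Let $\tilde{\boldsymbol\beta}$ minimize the penalized weighted Wilcoxon criterion
$$\frac1{n(n-1)}\sum_{i\ne i'}h_ih_{i'}\big|y_i^*-y_{i'}^*-(\mathbf x_i^*-\mathbf x_{i'}^*)'\mathbf b\big|+\lambda|\mathbf b|_1,\tag{2}$$
and let $\tilde e_i=y_i^*-\mathbf x_i^{*\prime}\tilde{\boldsymbol\beta}$.

*Step 2.* Put $k=\lceil\log n\rceil$. Divide $[-k,k)^r$ into cubes of side $1/k$, add the complement as one more cell, and let $1_a$ be the indicator of cell $a$. Fix a twice continuously differentiable distribution function $G$ with $G(0)=0$ and $G(1)=1$. Let $\phi_b$ run over the functions $G(ke-b)-G(ke-b-1)$ for integers $-k^2\le b<k^2$, together with $1-G(ke+k^2)$ and $G(ke-k^2)$. These are nonnegative and sum to one. Compute the sample averages
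$$\hat p_a=\operatorname{ave}1_a(\xi_i^*),\quad \hat\mu_a=\operatorname{ave}h_i\xi_i^*1_a(\xi_i^*),\quad \hat q_b=\operatorname{ave}\phi_b(\tilde e_i),\quad \hat\gamma_b=\operatorname{ave}\phi_b'(\tilde e_i).$$

*Step 3.* For a table $K=(K_{ab})$, write $K(\xi,e)=\sum K_{ab}1_a(\xi)\phi_b(e)$ and $\operatorname{osc}K=\max K_{ab}-\min K_{ab}$. Let $\hat K$ minimize
$$\rho\Big(\sum\hat p_a\hat q_bK_{ab}^2\Big)^{1/2}+\operatorname{osc}K+k^{-1}\operatorname{ave}_{a,b}K_{ab}^2\tag{3}$$
subject to
$$\sum_a\hat p_aK_{ab}=0\ \ \forall b,\qquad \sum_b\hat q_bK_{ab}=0\ \ \forall a,\qquad \sum_{a,b}K_{ab}\hat\mu_a\hat\gamma_b=\mathbf c.\tag{4}$$
Take $\hat K=0$ if (4) is infeasible. The DCS estimator and its scale are
$$\hat\beta_j=\tilde\beta_j+\frac1n\sum_i\hat K(\xi_i^*,\tilde e_i),\qquad \hat\sigma^2=\sum\hat p_a\hat q_b\hat K_{ab}^2.$$

Step 1 is a linear program, and Step 3 is a second-order cone program of size polynomial in $\log n$. The final correction follows the one-step idea of Bickel (1982) and Zhang and Zhang (2014). The value of $\rho$ is specified in Theorems 3 and 4.

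## 3. Asymptotic Properties

### 3.1 *Notation and assumptions*

Fix a reference pair $(M,F)$, which the procedure does not know.

- **(C1)** $f$ is absolutely continuous, $E\Lambda^2<\infty$, and $M$ has a finite nonsingular covariance matrix $\Sigma$.
- **(C2)** $\int\exp(c_0|\xi|)\,dM<\infty$ for some $c_0>0$.
- **(C3)** $r\le s\le d$, $\log d\le n^{o(1)}$, and $\delta n^{-1/2}\le\varepsilon\le n^{-\eta}/s$ for some constants $\delta,\eta>0$.

Call a law *close* to another if its density with respect to that law lies in $[1-\sqrt\varepsilon,1+\sqrt\varepsilon]$. For a sufficiently large constant $C_0$, let $\mathcal P_n$ contain all models such that:

1. $\boldsymbol\beta$ has at most $s$ nonzero entries.
2. The laws of $\xi$ and $e$ are close to $M$ and $F$.
3. $|E\mathbf x|_\infty\le C_0$, and every unit vector $\mathbf t$ has $\operatorname{var}(\mathbf t'\mathbf x)\ge1/C_0$ and $E\exp\{|\mathbf t'(\mathbf x-E\mathbf x)|/C_0\}\le2$.
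4. For every $x_l$ outside the block, $E(x_l\mid\xi)$ is an affine function of $\xi_2,\ldots,\xi_r$.

Requirement 4 is empty when $\xi$ contains all covariates. It holds for independent covariates, and for Gaussian covariates when the block contains the graphical neighbors of $x_j$.

### 3.2 *The optimal score*

**THEOREM 1:** *Assume (C1) and let $\rho>0$. Problem (1) has a unique minimizer. A function $\psi^*\in\Psi$ is this minimizer if and only if*
$$\psi^*=\max\{c_-,\min(Z,c_+)\},\qquad Z=\mathbf t'\xi\,\Lambda(e)+u(\xi)+v(e),\tag{5}$$
*for a vector $\mathbf t$, integrable functions $u,v$ and constants $c_-<0<c_+$ satisfying*
$$E(Z-c_+)_+=E(c_--Z)_+=\|\psi^*\|/\rho.\tag{6}$$

The functions $u$ and $v$ play the role of the potentials in capacity-constrained transport (Korman and McCann, 2015).

A Wilcoxon estimator with covariate-based weights has an influence function of the form $\psi_1(\xi)\{2F(e)-1\}$ (Naranjo and Hettmansperger, 1994). Other rank scores, and Mallows-type M-estimators, change only the second factor. Let $L_{\rm prod}(\rho)$ be the infimum of $J_\rho$ over all products $\psi_1(\xi)\psi_2(e)$ in $\Psi$.

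**THEOREM 2:** *Assume (C1).*

*(a) Suppose that $\mathbf t'\xi$ has no atoms for every $\mathbf t\ne0$, and that $\Lambda(e)$ has no atoms and has an interval as its support. Then $L_{\rm prod}(\rho)>L(\rho)$ for every $\rho>0$.*

*(b) The ratio $L_{\rm prod}(\rho)/L(\rho)$ is unbounded over $(M,F,\rho)$, even for one bounded covariate and log-concave $f$.*

### 3.3 *Estimation under shrinking contamination*

We use the overshoot and undershoot criterion of Huber (1968). For an estimator $T$ of $\beta_j$, define
$$R_n(T,\ell)=\sup_{\mathcal P_n}\ \max_{\pm}\ P\{\pm(T-\beta_j)>\ell\text{ for some corruption}\}.$$
Fix $\alpha\in(0,1/2)$, let $z=\Phi^{-1}(1-\alpha)$, and put
$$\ell_n=\varepsilon L\Big(\frac z{\varepsilon\sqrt n}\Big)=\inf_{\psi\in\Psi}\Big\{\frac{z\|\psi\|}{\sqrt n}+\varepsilon\operatorname{osc}\psi\Big\}.$$

**THEOREM 3:** *Assume (C1)–(C3) and fix $\nu\in(0,1)$.*

*(a) The DCS estimator with $\rho=z/(\varepsilon\sqrt n)$ satisfies*
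$$\limsup R_n\{\hat\beta_j,(1+\nu)\ell_n\}\le\alpha.$$
*The same holds with $\ell_n$ replaced by the observable $\hat\ell=z\hat\sigma/\sqrt n+\varepsilon\operatorname{osc}\hat K$. Moreover, $\hat\ell\le\{1+o_P(1)\}\ell_n$ uniformly over $\mathcal P_n$ and over corruptions.*

*(b) Every sequence of estimators $T$, even one that uses $M$ and $F$, satisfies*
$$\liminf R_n\{T,(1-\nu)\ell_n\}>\alpha.$$

Part (b) assumes neither asymptotic linearity nor equivariance. It therefore also covers residual-dependent weights such as those of Chang et al. (1999).

*Remark 1.* The proof of (b) varies only the coefficients in the block. The DCS estimator thus matches an oracle that knows all the other coefficients, and no minimum signal size is needed.

### 3.4 *The threshold for variable selection*

Let $r=1$. Let $\mathcal Q_n(t)$ contain the models in which the covariates are independent, each has a law close to $M$, the error law is close to $F$, and $\boldsymbol\beta$ has at most $s$ nonzero entries, all of absolute value at least $t$. For a selector $\hat S$, define
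$$\operatorname{err}_n(\hat S,t)=\sup_{\mathcal Q_n(t)}P\{\hat S\ne\operatorname{supp}\boldsymbol\beta\text{ for some corruption}\}.$$
Put $\rho_n=(\sqrt{2\log d}+\sqrt{2\log s})/(2\varepsilon\sqrt n)$ and
$$\beta_n^*=2\varepsilon L(\rho_n)=\inf_{\psi\in\Psi}\Big\{\frac{\sqrt{2\log d}+\sqrt{2\log s}}{\sqrt n}\,\|\psi\|+2\varepsilon\operatorname{osc}\psi\Big\}.\tag{7}$$
The DCS selector runs Steps 2 and 3 for each $j$, with $\xi=x_j$ and $\rho=\rho_n$. It keeps covariate $j$ when
$$|\hat\beta_j|>\hat\sigma_j\sqrt{2\log d/n}+\varepsilon\operatorname{osc}\hat K_j+\varepsilon(\log d)^{-1/4}.\tag{8}$$

**THEOREM 4:** *Assume (C1)–(C3) with $r=1$, $d\to\infty$, $s\le d/2$ and $\varepsilon\ge\delta\sqrt{\log d/n}$. Fix $\nu\in(0,1)$.*

*(a) The DCS selector satisfies $\operatorname{err}_n\{\hat S,(1+\nu)\beta_n^*\}\to0$.*

*(b) Every sequence of selectors satisfies $\liminf\operatorname{err}_n\{\hat S,(1-\nu)\beta_n^*\}\ge1/2$.*

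In this range, therefore, polynomial-time computation costs nothing to first order.

*Remark 2.* As $\rho\to\infty$, $L(\rho)/\rho$ tends to the Cramér–Rao value $\{(\Sigma^{-1})_{11}/E\Lambda^2\}^{1/2}$; see A.1. With standard normal covariates and errors, and $\varepsilon$ a small multiple of $\sqrt{\log d/n}$, (7) is thus near the familiar clean threshold $(\sqrt{2\log d}+\sqrt{2\log s})/\sqrt n$.

## 4. Numerical Examples

If $\varepsilon\gg\sqrt{\log d/n}$ in Theorem 4, then $\beta_n^*\sim2\varepsilon L(0)$. Let $M$ be symmetric about zero, let $m$ be a median of $\Lambda(e)$, and put $D=E|\Lambda-m|$.

Every $\psi\in\Psi$ satisfies $1=E\{\psi\,\xi(\Lambda-m)\}\le\frac12DE|\xi|\operatorname{osc}\psi$, because $\xi(\Lambda-m)$ has mean zero. A multiple of $\operatorname{sign}(\xi)\operatorname{sign}(\Lambda-m)$ gives equality, with the second sign defined at $\Lambda=m$ so that it has mean zero. Hence
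$$\beta_n^*\sim\frac{4\varepsilon}{E|\xi|\,E|\Lambda-m|}.$$

A Wilcoxon score $\psi_1(\xi)\{2F(e)-1\}$ in $\Psi$ satisfies $2E(\psi_1\xi)\int f^2=1$. Its oscillation is at least $1/(E|\xi|\int f^2)$, which is $D/(2\int f^2)$ times the optimum, whatever the weights.

Table 1: Constants at $\rho=0$ for standard normal covariates and standard error laws.

| Error law | $D$ | $\lim\beta_n^*/\varepsilon$ | $D/(2\int f^2)$ |
|---|---|---|---|
| Normal | $\sqrt{2/\pi}$ | 6.28 | 1.41 |
| Logistic | $1/2$ | 10.03 | 1.50 |
| Double exponential | $1$ | 5.01 | 2.00 |
| Cauchy | $2/\pi$ | 7.87 | 2.00 |
| Gumbel | $\log2$ | 7.23 | 1.39 |

## 5. Summary

Under the conditions of Section 3, problem (1) determines both the best error bound for a coefficient and the smallest signal that can be selected from corrupted data. A weighted Wilcoxon fit suffices as a starting point, but optimality generally requires a score that does not factor into a weight and a function of the residual.

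The results are first-order asymptotic statements, and we have not studied finite-sample performance. The method takes $\varepsilon$ and the block as inputs, and the selector also takes $s$. The exact selection threshold remains open for correlated covariates and for $s\varepsilon$ beyond the range in (C3).

## Appendix: Proofs

Procedures are taken to be Borel measurable, so events of the form "for some corruption" are analytic and have well-defined probabilities.

### A.1 *Duality*

Truncate and center $\xi$ and $\Lambda$, obtaining $\xi_T$ and $\Lambda_T$. As the truncation level grows, $E\xi_T\xi'\to\Sigma$ and $E\Lambda_T\Lambda\to E\Lambda^2$. Thus $\Psi$ contains products $(\mathbf t'\xi_T)\Lambda_T$, and it remains nonempty when $\mathbf c$ is replaced by any vector.

These products converge to $\psi_0=\mathbf c'\Sigma^{-1}(\xi-E\xi)\Lambda/E\Lambda^2$, and $E\psi\psi_0=\|\psi_0\|^2$ for all $\psi\in\Psi$. This proves Remark 2. Also $L(0)\ge1/E|\xi_1\Lambda|>0$. As an infimum of nondecreasing affine functions, $L$ is continuous on $[0,\infty)$.

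**LEMMA 1:** *Assume (C1). The infimum in (1) is attained for $\rho>0$. For $\rho\ge0$ and $0<L'<L(\rho)$, there is a decomposition*
$$\mathbf t'\xi\Lambda+u(\xi)+v(e)=g+w,\qquad t_1=L',\tag{A.1}$$
*in which $u,v$ are bounded with mean zero, $g$ is bounded and doubly centered, $Ew=0$ and $E|w|<2$. Here $\|g\|<\rho$ if $\rho>0$, and $g=0$ if $\rho=0$.*

*Proof.* Let $\rho>0$, and work in the space $L_0^2$ of mean-zero square-integrable functions. Let
$$\mathcal C=\{g+w-u(\xi)-v(e):\ \|g\|\le\rho,\ E|w|\le2\},$$
with all four terms in $L_0^2$. This set is convex and symmetric and contains a ball, so its gauge $N$ is a continuous seminorm. The support function $\sup_{H\in\mathcal C}E\psi H$ equals $J_\rho(\psi)$ if $\psi$ is bounded and doubly centered, and is infinite otherwise.

Hence $|t_1|\le J_\rho(\psi)N(\mathbf t'\xi\Lambda)$ for every $\psi\in\Psi$, and
$$L_0:=\sup\{t_1:N(\mathbf t'\xi\Lambda)\le1\}\le L(\rho).$$
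By the Hahn–Banach theorem, the functional $\mathbf t'\xi\Lambda\mapsto t_1$ extends to one on $L_0^2$ that is bounded by $L_0N$. Its Riesz representative has support function at most $L_0$. It therefore belongs to $\Psi$ and has $J_\rho\le L_0$. So $L_0=L(\rho)$ and the infimum is attained.

For any $\theta\in(L'/L(\rho),1)$ we now obtain (A.1) with square-integrable terms, $\|g\|\le\theta\rho$ and $E|w|\le2\theta$. Move the additive part of $g$ into $u+v$. Then approximate $g,u,v$ in $L^2$ by bounded functions of the same kinds, and put the errors into $w$.

For $\rho=0$, fix $\theta\in(L'/L(0),1)$ and apply this argument with $\rho'>0$ so small that $\theta(2+\rho')<2$. Then absorb $g$ into $w$. ∎

### A.2 *Proof of Theorem 1*

Take decompositions (A.1) with $L'\uparrow L(\rho)$. The vectors $\mathbf t$ are bounded, as one sees by testing against members of $\Psi$ with $\mathbf c$ replaced by each coordinate vector. So $u+v$ is bounded in $L^1$, and conditioning shows that $u$ and $v$ are too.

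The theorem of Komlós (1967) states that an $L^1$-bounded sequence has a subsequence all of whose subsequences converge almost everywhere, in Cesàro mean, to one integrable limit. Apply it to $u$, $v$ and $g$. By Fatou's lemma, (A.1) holds in the limit with $t_1=L(\rho)$, integrable $u,v$, $\|g\|\le\rho$ and $Ew_\pm\le1$.

Let $\psi^*$ be a minimizer, with essential bounds $c_-<0<c_+$. Then
$$L(\rho)=E\psi^*g+E\psi^*w\le\rho\|\psi^*\|+c_+Ew_+-c_-Ew_-\le L(\rho).$$
Equality forces $g=\rho\psi^*/\|\psi^*\|$ and $Ew_\pm=1$. It also forces $\psi^*=c_+$ where $w>0$ and $\psi^*=c_-$ where $w<0$. Multiplying (A.1) by $\|\psi^*\|/\rho$ gives (5) and (6).

Conversely, let $\psi^*\in\Psi$ satisfy (5) and (6). For every $\psi\in\Psi$,
$$\frac{\|\psi^*\|}{\rho}J_\rho(\psi^*)=E\psi^*Z=t_1=E\psi Z\le E\psi\psi^*+\frac{\|\psi^*\|}{\rho}\operatorname{osc}\psi.$$
Consequently
$$J_\rho(\psi)-J_\rho(\psi^*)\ge\rho\big(\|\psi\|-E\psi\psi^*/\|\psi^*\|\big)\ge0.$$
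So $\psi^*$ is a minimizer. Along any minimizing sequence the norms are bounded and the component orthogonal to $\psi^*$ tends to zero. The constraint $E\psi\xi_1\Lambda=1$ then gives convergence to $\psi^*$ in $L^2$, which proves uniqueness. ∎

### A.3 *Proof of Theorem 2*

(a) Products form a closed subset of $L^2(M\times F)$, since they are the kernels of rank at most one. Minimizing sequences converge to $\psi^*$, so it suffices to rule out $\psi^*=\psi_1\psi_2$.

Suppose that this factorization holds. Both factors are bounded and nonzero with mean zero, and $t_1>0$ in (5). Let $A_l$ be the set on which $\psi_l$ equals its essential supremum or infimum. Outside $A_1\times A_2$ we have $c_-<\psi^*<c_+$, and hence $Z=\psi^*$. By (6), both $A_1$ and $A_2$ have positive probability.

If $F(A_2)<1$, Fubini's theorem gives $e,\bar e\notin A_2$ with $\Lambda(e)\ne\Lambda(\bar e)$ such that, for almost every $\xi$,
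$$\psi_1(\xi)\{\psi_2(e)-\psi_2(\bar e)\}=\mathbf t'\xi\{\Lambda(e)-\Lambda(\bar e)\}+\text{constant}.$$
Then $\psi_1(\xi)$ has no atoms, contradicting $M(A_1)>0$. Thus $F(A_2)=1$, and by the same argument $M(A_1)=1$.

Each factor therefore takes two values, and $\psi^*$ is constant on four rectangles. The mixed difference of $Z$ is $\mathbf t'(\xi-\bar\xi)\{\Lambda(e)-\Lambda(\bar e)\}$, which is almost surely nonzero. So $Z$ is constant on none of the rectangles, and $\psi^*$ equals $c_+$ or $c_-$ on each. It follows that
$$\mathbf t'(\xi-\bar\xi)\{\Lambda(e)-\Lambda(\bar e)\}\ge2(c_+-c_-)$$
for almost all points with $\psi_1(\xi)>0>\psi_1(\bar\xi)$ and $\psi_2(e)>0>\psi_2(\bar e)$. Fixing $\xi$ and $\bar\xi$ splits the support of $\Lambda(e)$ into two sets at positive distance, a contradiction.

(b) Fix $\tau\in(0,1)$. Let $V$ be symmetric with $|V|=\max(U,\tau)^{-3/4}$, where $U$ is uniform on $(0,1)$, and let $Q$ be its quantile function. Give $\xi$ the law of $V$. Define $F$ by $f\{F^{-1}(p)\}=\int_p^1Q$. Then $\Lambda=Q\circ F$, so $f$ is log-concave and $\Lambda(e)$ also has the law of $V$.

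For a bounded nonzero variable $H$, splitting at $U=(\|H\|/\|H\|_\infty)^2$ gives $E|HV|\le6(\|H\|\,\|H\|_\infty)^{1/2}$. Every product in $\Psi$ therefore satisfies
$$1\le36(\|\psi\|\,\|\psi\|_\infty)^{1/2}\le18\rho^{-1/2}J_\rho(\psi).$$

Next let $A=\{|\xi\Lambda|\ge\tau^{-3/4}\}$. This is the event that the product of two independent uniforms is at most $\tau$, so its probability is $p=\tau\{1+\log(1/\tau)\}$. The function $\operatorname{sign}(\xi\Lambda)1_A$ is doubly centered, and its inner product with $\xi\Lambda$ is at least $p\tau^{-3/4}$. With $\rho=p^{-1/2}$ this gives $L(\rho)\le3\tau^{3/4}/p$. Hence
$$L_{\rm prod}(\rho)/L(\rho)\ge\{1+\log(1/\tau)\}^{3/4}/54\to\infty\qquad(\tau\to0).\quad∎$$

### A.4 *Expansion of the estimator*

Write $\tilde O(a_n)$ for a quantity bounded by $a_nn^{o(1)}$, uniformly over models and corruptions. The number of table entries, $k$ and $B$ are all $\tilde O(1)$. Let $p_a,\mu_a,q_b,\gamma_b$ be the expectations of $1_a(\xi),\xi1_a(\xi),\phi_b(e),\phi_b'(e)$ under $(M,F)$. A superscript $\circ$ denotes the same expectations under the actual model. Put $\sigma^2(K)=\sum p_aq_bK_{ab}^2$.

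**LEMMA 2:** *Assume (C1)–(C3), and let $\rho$ stay bounded. There are bounded nonrandom tables $K$, with $\operatorname{osc}K$ bounded away from zero, such that*
$$\rho\sigma(K)+\operatorname{osc}K\le L(\rho)+o(1).\tag{A.2}$$
*Let $\psi_n=\sum K_{ab}(1_a-p_a^\circ)(\phi_b-q_b^\circ)$, and let $\bar\psi_n$ be its average over the clean pairs $(\xi_i,e_i)$. With probability tending to one uniformly over $\mathcal P_n$, every corruption satisfies*
$$\max|\hat K_{ab}-K_{ab}|+|\hat\sigma-\sigma(K)|\le n^{-\eta/9},\qquad|\hat\beta_j-\beta_j-\bar\psi_n|\le\varepsilon\operatorname{osc}\hat K+\varepsilon n^{-\eta/9}.$$
*Over $\mathcal Q_n(0)$, these bounds hold simultaneously for all $j$.*

The function $\psi_n$ is bounded and has mean zero. By Jensen's inequality its standard deviation is at most $(1+\sqrt\varepsilon)\sigma(K)$.

*Proof.* **The good event.** Consider all products of three factors: one from $\{1,x_l,x_lx_{l'}\}$, one from $\{1,1_a(\xi)\}$, and one from $\{1,\phi_b(e-\zeta),\phi_b'(e-\zeta)\}$, where $|\zeta|\le1$. With probability tending to one, all clean rows have $|\mathbf x_i|_\infty\le B$, and all these products have clean averages within $\tilde O(n^{-1/2})$ of their means.

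To see this, truncate the covariates at $B$, which changes means and probabilities by less than any power of $1/(nd)$. Then apply Hoeffding's inequality and a union bound over the indices and a grid of mesh $1/n$ for $\zeta$. Members of $\mathcal Q_n(0)$ meet the requirements of $\mathcal P_n$ for every $j$, and the union bound can include $j$. This event, and the one in the next step, depend only on the clean sample.

**The initial fit.** Let $W(\Delta)$ be the increment of the first term of (2) from $\boldsymbol\beta$ to $\boldsymbol\beta+\Delta$. Let $W_0$ be its version for clean data and unit weights. A corruption affects a fraction at most $2\varepsilon$ of the pairs, so $|W-W_0|\le8\varepsilon B|\Delta|_1$.

Write $W_0$ as an average of means over $\lfloor n/2\rfloor$ independent pairs. Symmetrization, the contraction inequality for Lipschitz functions (Ledoux and Talagrand, 1991, Theorem 4.12) and requirement 3 give
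$$E\sup_{|\Delta|_1\le R}|W_0-EW_0|\le CR\log(2d)/\sqrt n=o(\lambda R).$$
The difference of two errors is symmetric, with density bounded below near zero. By requirement 3 and the Paley–Zygmund inequality, $|(\mathbf x_1-\mathbf x_2)'\Delta|$ exceeds a fixed multiple of $|\Delta|_2$ with probability bounded below. Hence $EW_0(\Delta)\ge c_1|\Delta|_2^2$ for $|\Delta|_2\le1$ and some $c_1>0$.

Take $R=8s\lambda/c_1$, which tends to zero. With probability tending to one, $|W-EW_0|\le\lambda R/4$ on $|\Delta|_1\le R$ for all corruptions. Following van de Geer (2008), let $\Delta$ be $\tilde{\boldsymbol\beta}-\boldsymbol\beta$, scaled down to $\ell_1$ norm $R$ if its norm is larger. By convexity, (2) is no larger at $\boldsymbol\beta+\Delta$ than at $\boldsymbol\beta$. Therefore
$$c_1|\Delta|_2^2+\lambda|\Delta|_1\le\lambda R/4+2\lambda\sqrt s\,|\Delta|_2\le\lambda R/2+c_1|\Delta|_2^2/2.$$
So $|\Delta|_1\le R/2$, and no scaling took place.

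Put $\zeta=(E\mathbf x)'\Delta$ and $D_i=(\mathbf x_i-E\mathbf x)'\Delta$. The clean residuals are $e_i-\zeta-D_i$. Since $\operatorname{ave}D_i^2\le C|\Delta|_2^2+|\Delta|_1^2\tilde O(n^{-1/2})$, we have
$$|\Delta|_1+|\zeta|=\tilde O(s\varepsilon),\qquad|\Delta|_2^2+\operatorname{ave}D_i^2=\tilde O(s\varepsilon^2).$$
Let $\gamma_b^\circ(\zeta)$ be the mean of $\phi_b'(e-\zeta)$ with $\zeta$ held fixed. These bounds and the good event give
$$|\hat p_a-p_a^\circ|+|\hat\mu_a-\mu_a^\circ|=\tilde O(\varepsilon),\quad \hat q_b-q_b^\circ=\tilde O(s\varepsilon),\quad\hat\gamma_b-\gamma_b^\circ(\zeta)=\tilde O(\sqrt s\,\varepsilon).\tag{A.3}$$
All four estimates are thus within $\tilde O(n^{-\eta/2})$ of the reference values.

**The reference table.** Let $K$ solve (3)–(4) with the reference values in place of the estimates. Integration by parts gives $\sum K_{ab}\mu_a\gamma_b=E\{K(\xi,e)\xi\Lambda\}$. A table satisfying the centering constraints has $\max|K_{ab}|\le\operatorname{osc}K$. So every feasible table has $\operatorname{osc}K\ge1/E|\xi_1\Lambda|$.

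For $\psi\in\Psi$, put $K^\psi_{ab}=E(\psi1_a\phi_b)/(p_aq_b)$, with $0/0=0$. This table satisfies both centering constraints, $\sigma(K^\psi)\le\|\psi\|$ and $\operatorname{osc}K^\psi\le\operatorname{osc}\psi$. The map $\psi\mapsto K^\psi(\cdot,\cdot)$ is an $L^2$ contraction. It converges to the identity on bounded continuous functions, and hence on all of $L^2$. Thus the last constraint in (4) holds for $K^\psi$ up to $o(1)$.

Replacing $\mathbf c$ by each coordinate vector gives bounded centered tables $K^{(1)},\ldots,K^{(r)}$ for which the left side of that constraint tends to the coordinate vectors. Adding a combination of these with $o(1)$ coefficients makes $K^\psi$ feasible. The last term of (3) is then $O(1/k)$. By passing to subsequences on which $\rho$ converges, we obtain (A.2) and the boundedness of $K$.

**The estimated table.** A bounded table that is feasible for one of the two programs lies within $\tilde O(n^{-\eta/2})$ of a table that is feasible for the other. Indeed, recenter its rows and columns, and correct the last constraint with the recentered $K^{(l)}$. The two objective values differ by $\tilde O(n^{-\eta/4})$.

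Applying this to $K$ shows that $\hat K$ exists and is bounded. Applying it to $\hat K$ gives a table within $\tilde O(n^{-\eta/4})$ of the optimal value of the reference program. The last term of (3) is strongly convex with modulus $n^{-o(1)}$. Therefore $\hat K-K$ and $\hat\sigma-\sigma(K)$ are $\tilde O(n^{-\eta/8})$.

**The correction.** Hold $\hat K$ and $\tilde{\boldsymbol\beta}$ fixed, and replace the observed rows by the clean rows in the average defining $\hat\beta_j$. This changes the average by at most $\varepsilon\operatorname{osc}\hat K$. The clean average equals $\sum\hat K_{ab}(C_{ab}+\bar p_a\bar q_b)$, where $\bar p_a,\bar q_b$ and $C_{ab}$ are the sample means and covariance of $1_a(\xi_i)$ and $\phi_b(e_i-\zeta-D_i)$. By (4),
$$\sum\hat K_{ab}\bar p_a\bar q_b=\sum\hat K_{ab}(\bar p_a-\hat p_a)(\bar q_b-\hat q_b)=O(\varepsilon^2).$$

Put $\chi_{ai}=1_a(\xi_i)-p_a^\circ$. Replacing $\bar q_b$ by $q_b^\circ$ and expanding in $D_i$ gives
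$$C_{ab}=\operatorname{ave}\chi_{ai}\{\phi_b(e_i-\zeta)-q_b^\circ\}-\operatorname{ave}\chi_{ai}D_i\phi_b'(e_i-\zeta)+\tilde O(s\varepsilon^2).$$
The derivative of the first average in $\zeta$ has mean zero, so it is $\tilde O(n^{-1/2})$ uniformly. Up to $\tilde O(s\varepsilon^2)$, that average therefore equals
$$U_{ab}=\operatorname{ave}\chi_{ai}\{\phi_b(e_i)-q_b^\circ\}=\tilde O(n^{-1/2}).$$

For every fixed $\Delta$, requirement 4 gives $E\{(\mathbf x-E\mathbf x)'\Delta\mid\xi\}=\mathbf t'(\xi-E\xi)$ with $t_1=\Delta_j$. Comparing variances gives $|\mathbf t|\le C|\Delta|_2$. By the good event and (A.3), the second average equals
$$\mathbf t'(\mu_a^\circ-p_a^\circ E\xi)\gamma_b^\circ(\zeta)+\tilde O(|\Delta|_1n^{-1/2})=\mathbf t'(\hat\mu_a-\hat p_aE\xi)\hat\gamma_b+\tilde O(s\varepsilon^2).$$
By (4), the sum of the last main term against $\hat K_{ab}$ is exactly $t_1=\Delta_j$. This cancels the error of $\tilde\beta_j$.

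Finally, $\sum\hat K_{ab}U_{ab}=\bar\psi_n+\tilde O(n^{-1/2-\eta/8})$, while $s\varepsilon^2\le\varepsilon n^{-\eta}$ and $n^{-1/2}\le\varepsilon/\delta$. ∎

### A.5 *Proofs of Theorems 3(a) and 4(a)*

In Theorem 3, Lemma 2 gives $\hat\ell\le\ell_n+o(\varepsilon)$, and $\ell_n\ge\varepsilon L(0)$. On the event of that lemma, an overshoot beyond $(1+\nu)\hat\ell$ requires
$$\sqrt n\,\bar\psi_n>z\sigma(K)+\varepsilon\sqrt n\{\nu\operatorname{osc}K-o(1)\}.$$
The last term is bounded below by a positive constant. Along any sequence of models, the central limit theorem for bounded summands bounds the limiting probability by $\alpha$. Undershoots are treated in the same way. Applying this with $\nu/2$ gives the claim for $\ell_n$.

For Theorem 4, Bernstein's inequality gives, for each $j$,
$$P\big\{|\bar\psi_{nj}|>(1+\sqrt\varepsilon)\sigma(K)\sqrt{2\tau/n}+C\tau/n\big\}\le2\exp(-\tau).$$
For the zero coefficients take $\tau=\log d+\sqrt{\log d}$, so that $\sqrt{2\tau}\le\sqrt{2\log d}+1$. The last term of (8) dominates both $n^{-1/2}$ and $\varepsilon n^{-\eta/9}$. By Lemma 2 and a union bound, no zero coefficient is selected, with probability tending to one.

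For the nonzero coefficients take $\tau=\log s+\sqrt{\log d}$. With probability tending to one, $|\hat\beta_j-\beta_j|$ plus the right side of (8) is at most
$$2\varepsilon\{\rho_n\sigma(K)+\operatorname{osc}K\}+o(\varepsilon)\le\beta_n^*+o(\varepsilon)$$
for all of them. This is less than $(1+\nu)\beta_n^*$ for large $n$, so all are selected. ∎

### A.6 *Three facts for the lower bounds*

**(F1) Shifts.** Let $(\xi,e)$ have density $1+\theta H+O(\theta^2)$ with respect to $M\times F$, where $H$ is bounded and the remainder is uniform. As $\theta\to0$, the law of $(\xi,e+\theta\mathbf t'\xi)$ is within $o(\theta)$, in $L^1$, of $\{1+\theta(\mathbf t'\xi\Lambda+H)\}\,M\times F$.

Indeed, $\int|f(y-a)-f(y)+af'(y)|\,dy$ is $o(|a|)$ and is at most $2|a|\int|f'|$. Translation is continuous in $L^1$, which handles the term $Hf$. Dominated convergence over $\xi$ completes the argument.

**(F2) Common corruptions.** Suppose that two laws for a row have total variation distance at most $(2-\kappa)\varepsilon$, with $\kappa>0$ fixed. Couple the two samples maximally, row by row. Since $\varepsilon n\to\infty$, they differ in at most $2\varepsilon n$ rows with probability tending to one. A single data set is then a corruption of both.

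**(F3) Hiding one column.** Let $N\to\infty$ independent, identically distributed covariates be independent of $e$. Let $g$ be uniformly bounded, with $E\{g(x_l,e)\mid e\}=0$. Suppose that $\theta\to0$ and $n\theta^2Eg^2/2\le(1-\kappa)\log N$. Choose $l$ uniformly and multiply the law of every row by $1+\theta g(x_l,e)$. The resulting mixture is within $o(1)$, in total variation, of the original law of the sample.

We use the truncated second moment argument (Ingster, 1997). The likelihood ratio is $N^{-1}\sum_lR_l$, where $R_l=\prod_i\{1+\theta g(x_{il},e_i)\}$. Given the errors, the $R_l$ are independent with mean one. Under the $l$th tilted law, $\log R_l$ has mean $\{1+o(1)\}n\theta^2Eg^2/2$ and variance $O(\log N)$. Hence $ER_l1\{R_l>N^{1-\kappa/2}\}\to0$. The average of the truncated variables has conditional variance at most $N^{-\kappa/2}$. So the likelihood ratio tends to one in $L^1$.

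### A.7 *Proof of Theorem 3(b)*

Pass to a subsequence that attains the lower limit and on which $z/(\varepsilon\sqrt n)\to\rho$. Apply Lemma 1 with $(1-\nu)L(\rho)<L'<L(\rho)$. Let the covariates outside the block be independent random signs with zero coefficients.

Let $P_0$ have $\boldsymbol\beta=0$ and laws $M,F$. Let $P_1$ have block coefficients $2\varepsilon\mathbf t$ and laws $(1+2\varepsilon u)M$ and $(1+2\varepsilon v)F$. Both belong to $\mathcal P_n$ for large $n$. Put $P_0^*=(1+2\varepsilon g)P_0$. By (F1) and (A.1),
$$\operatorname{TV}(P_0^*,P_1)\le\varepsilon E|w|+o(\varepsilon),$$
so (F2) applies.

Let $A_0$ be the set of samples for which some corruption gives $T>(1-\nu)\ell_n$. Let $A_1$ be the set for which some corruption gives $T<2\varepsilon L'-(1-\nu)\ell_n$. For large $n$ we have $\varepsilon L'>(1-\nu)\ell_n$, so a common corruption satisfies at least one of these inequalities. Thus
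$$P_0^{*n}(A_0)+P_1^n(A_1)\ge1-o(1).$$

If $g=0$, then $P_0^*=P_0$, and the lower limit is at least $1/2>\alpha$. Otherwise $\rho>0$. Under $P_0^n$, the log likelihood ratio of $P_0^{*n}$ converges to $N(-\varsigma^2/2,\varsigma^2)$, where $\varsigma=2z\|g\|/\rho<2z$. By the Neyman–Pearson lemma, $P_0^n(A_0)\le1-\Phi(\varsigma/2)$ implies $P_0^{*n}(A_0)\le\Phi(\varsigma/2)+o(1)$. Hence
$$\liminf\max\{P_0^n(A_0),P_1^n(A_1)\}\ge1-\Phi(\varsigma/2)>\alpha.\quad∎$$

### A.8 *Proof of Theorem 4(b)*

Pass to a subsequence that attains the lower limit and on which
$$\frac{\sqrt{2\log d}}{2\varepsilon\sqrt n}\to\rho^{(0)},\qquad\frac{\sqrt{2\log s}}{2\varepsilon\sqrt n}\to\rho^{(1)}.$$
Put $\rho=\rho^{(0)}+\rho^{(1)}$ and apply Lemma 1 with $(1-\nu)L(\rho)<L'<L(\rho)$. Split $g=g_0+g_1$ in proportion to $\rho^{(0)}$ and $\rho^{(1)}$, so that each $g_l$ is zero or has norm less than $\rho^{(l)}$. Let $M_1=(1+2\varepsilon u)M$, $F_1=(1+2\varepsilon v)F$ and $\beta_\circ=2\varepsilon L'$.

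For a set $S$, define two models with coefficients $\beta_\circ$ on $S$ and zero elsewhere. In both, the covariates are independent, with law $M_1$ on $S$ and law $M$ elsewhere. The errors have law $F$ in $P_{0,S}$ and law $F_1$ in $P_{1,S}$. For $|S|\le s$ and large $n$, both lie in $\mathcal Q_n\{(1-\nu)\beta_n^*\}$.

Choose $S$ uniformly among sets of size $s-1$, choose $j$ uniformly outside $S$, and put $S^+=S\cup\{j\}$. Define
$$P_0^*=\{1+2\varepsilon g_0(x_j,e)\}P_{0,S},\qquad P_1^*=\{1-2\varepsilon\tilde g_1(x_j,e)\}P_{1,S^+}.$$
Here $e$ is the error of the respective model, and $\tilde g_1=g_1-\int g_1(\xi,e)\,dM_1(\xi)=g_1+O(\varepsilon)$.

Under $P_0^*$ and $P_1^*$, the covariates other than $x_j$ have the same law. In both cases they are independent of the pair $(x_j,\ y-\beta_\circ\sum_{l\in S}x_l)$. Under $P_0^*$ this pair has density $1+2\varepsilon g_0$ with respect to $M\times F$. By (F1) and (A.1), its law under $P_1^*$ is within $o(\varepsilon)$ of
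$$\{1+2\varepsilon(L'\xi\Lambda+u+v-g_1)\}\,M\times F=\{1+2\varepsilon(g_0+w)\}\,M\times F.$$
So (F2) applies. Let $A(S)$ be the set of samples for which some corruption gives $\hat S\ne S$. A common corruption cannot produce both $S$ and $S^+$. Hence, uniformly in $(S,j)$,
$$P_0^{*n}\{A(S)\}+P_1^{*n}\{A(S^+)\}\ge1-o(1).\tag{A.4}$$

It remains to remove the tilts. Given $S$, the index $j$ is uniform on $d-s+1\ge d/2$ columns. If $g_0\ne0$, then
$$\frac{n(2\varepsilon)^2\|g_0\|^2}{2\log d}\to\Big(\frac{\|g_0\|}{\rho^{(0)}}\Big)^2<1.$$
By (F3), the average of $P_0^{*n}$ over $j$ is within $o(1)$ of $P_{0,S}^n$.

Given $S^+$, the index $j$ is uniform on its $s$ columns. If $g_1\ne0$, then $\rho^{(1)}>0$, which forces $s\to\infty$. The same calculation with $\log s$ shows that the average of $P_1^{*n}$ is within $o(1)$ of $P_{1,S^+}^n$. Both conclusions are immediate when the corresponding $g_l$ is zero.

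Averaging (A.4) over $(S,j)$ now gives
$$2\operatorname{err}_n\{\hat S,(1-\nu)\beta_n^*\}\ge E\,P_{0,S}^n\{A(S)\}+E\,P_{1,S^+}^n\{A(S^+)\}\ge1-o(1).\quad∎$$
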